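# On the Gaps Between Universality Classes of Equivariant Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Shallow invariant networks that separate the same inputs need not approximate the same functions. On sets of $n$ points, a hidden representation of tensor order one already separates all orbits, while universality requires order $n-1$. We ask how much is lost in between. We measure the loss on invariant targets of bounded spectral norm, which networks without weight sharing approximate with a number of neurons that depends only on the accuracy. We prove that the worst-case loss at order $k$ tends to zero if and only if $k/\sqrt n\to\infty$. Consequently, at fixed accuracy, $n^{\Theta(\sqrt n)}$ neurons are necessary and sufficient for a shallow invariant network, over all choices of hidden representation. Group averaging uses $n!$ neurons. The saving depends on the input representation: for directed graphs the loss remains maximal until order $n-1$, and $n!/3^{(n-1)/2}$ neurons are necessary.

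## 1 Introduction

The expressivity of an invariant architecture is often identified with its ability to distinguish inputs. Pacini, Santin, Lepri and Trivedi [1] showed that this identification fails for shallow networks. They associate with each hidden representation a *universality class*, the closure of the networks of all widths. They then exhibit strictly nested classes with the same separation power. Shallow PointNets lie strictly below networks built on the regular representation, which are universal but use $n!$ neurons per channel.

A strict inclusion does not say how far apart two classes are. The larger class could contain simple networks that the smaller one misses entirely. It could also be that the two differ visibly only on networks with enormous weights. The answer decides whether a large hidden representation is worth its cost.

We study this question on the targets of Barron's theory [7], namely averages of cosine neurons with arbitrary first-layer weights. Without weight sharing, $\lceil\varepsilon^{-2}\rceil$ neurons approximate any such target to root mean square error $\varepsilon$. We call the largest distance from an invariant target of this kind to a universality class the *universality gap* of the class. For point clouds, the gap closes at a scale that is visible neither from separation, which saturates at order $1$, nor from exact universality, which begins at order $n-1$.

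Our contributions are the following:

- We approximate averaging over $S_n$ by an explicit linear operator that produces only neurons of order about $\sqrt n$ (Theorem 8).
- We show that the gap at order $k$ decays exponentially in $k^2/n$, up to a logarithm in the exponent. This places the threshold exactly at $\sqrt n$ (Theorem 9). The upper bound extends to ReLU networks with polynomial weights (Corollary 10).
- We determine the number of neurons that weight sharing requires: $n^{\Theta(\sqrt n)}$ for point clouds and $n!\,2^{-O(n)}$ for directed graphs (Theorem 11).

## 2 Related Work

Universality of invariant networks is usually obtained from regular or high-order hidden representations [3, 4, 5]. For general hidden representations, Pacini et al. [1] describe the shallow classes by differential equations. Later work shows that depth or a nonlinear readout restores universality up to separation [2], and Shayestehfar [6] analyzes hidden permutation representations one polynomial degree at a time. These works do not estimate the distance between shallow classes.

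The cost of symmetry has been studied separately. Yang and Zhu [8] prove an invariant version of Barron's theorem in which every neuron is averaged over the group $G$. Chen et al. [9] show that a factor $|G|$ in width always compensates for weight sharing, and give an example that needs six neurons in place of three. For $S_n$, we know of no earlier general upper bound below $n!$. Nor do we know of an earlier superpolynomial separation between shallow networks with and without weight sharing.

Other settings behave differently. Exactly equivariant identifiable networks are layerwise equivariant [10], and approximate symmetry can be obtained by averaging over few group elements [11]. Deep invariant architectures can match unconstrained ones in rate or parameter count [12, 13]. The separation of Zweig and Bruna [14] compares two symmetric architectures with each other.

Our lower bounds use the principle, familiar from symmetric circuits [15], that small orbits force small supports. We combine it with the parity argument of Minsky and Papert [16] and with known degree bounds [17, 27, 28]. The upper bound is the main new ingredient. Its closest analogue concerns symmetric Boolean functions. Those of small spectral norm agree with a constant or a parity away from the extreme layers [19, 20], so their approximate degree, given the parity, is of order about $\sqrt n$ [18]. That argument reduces to a single counting variable, which is not available for real inputs.

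Three outside ideas enter our proof. We use a permanent inequality of Roos [21]. Lemma 16 was suggested by quantum mean estimation [22], and its conformal mapping argument resembles those used in population recovery [23]. Lemma 18 is a polynomial version of the staged coin test of Grossman and Moshkovitz [24].

## 3 Preliminaries

### 3.1 Groups and Equivariance

Let $G$ be a finite group and $V$ a permutation representation with its standard inner product. For a finite $G$-set $Y$, we write $\mathbb R^Y$ for the associated representation and $G_y$ for the stabilizer of $y\in Y$. The vectors fixed by a subgroup $H$ form the subspace $V^H$. The Reynolds operator is
$$\mathcal Rf(x)=\frac1{|G|}\sum_{g\in G}f(gx).$$
Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants whose values may change between occurrences.

### 3.2 Invariant Neural Networks

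The activation $\sigma$ is continuous, non-polynomial and applied coordinatewise.

**Definition 1 (Universality Classes [1]).** A *shallow invariant network* with hidden representation $\mathbb R^Y$ and $h$ channels is a composition $\phi^2\circ\sigma\circ\phi^1$, where $\phi^1:V\to\mathbb R^Y\otimes\mathbb R^h$ and $\phi^2:\mathbb R^Y\otimes\mathbb R^h\to\mathbb R$ are equivariant affine maps. It has $h|Y|$ neurons. The *universality class* $\mathcal U_\sigma(V,\mathbb R^Y,\mathbb R)$ is the closure of these networks, over all $h$, under uniform convergence on compact sets.

The *admissible weights* of $Y$ are the vectors in
$$\Omega_Y=\bigcup_{y\in Y}V^{G_y}.$$
In our examples $G=S_n$ with $n\ge2$. The hidden representation of *order $k$* is $\mathbb R^{Y_k}$, where $Y_k$ is the set of $k$-tuples of distinct elements of $[n]$.

**Example 2 (Point Clouds).** Let $V_{\rm set}$ be the space of $n\times d$ matrices, on which $S_n$ acts by permuting the rows $x_1,\dots,x_n$. Then $\Omega_{Y_k}$ consists of the matrices with at least $n-k$ equal rows. Thus a neuron of order $k$ reads $k$ points and the sum of all points. We write $\mathcal U_k=\mathcal U_\sigma(V_{\rm set},\mathbb R^{Y_k},\mathbb R)$. Order $1$ gives the shallow PointNets of [1], and order $n-1$ gives the regular representation.

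**Example 3 (Graphs).** Weighted directed graphs form the representation $V_{\rm dir}=\mathbb R^{[n]\times[n]}$. Weighted undirected graphs form $V_{\rm und}=\mathbb R^{\binom{[n]}2}$. In both cases $S_n$ relabels the vertices.

## 4 Gaps Between Universality Classes

**The Spectral Norm.** Universality classes are vector spaces, so comparing them requires a normalization. If
$$f(x)=\int_V e^{\mathrm i\langle w,x\rangle}\,d\mu(w)$$
for a finite complex measure $\mu$, we set $\|f\|_{\mathcal B}=|\mu|(V)$. We say that $f$ has *spectrum in* $\Omega$ if $\mu$ is concentrated on $\Omega$. This norm is submultiplicative, and it does not increase under $\mathcal R$ or under linear substitutions. It bounds the total output weight of a cosine network and places no restriction on the first layer.

A real $f$ can be written as $\|f\|_{\mathcal B}\,\mathbb E\cos(\langle w,x\rangle+b)$ for a random pair $(w,b)$. For any probability measure $\nu$, averaging $h$ independent samples gives an approximant $f_h$ with
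$$\mathbb E\,\|f-f_h\|_{L^2(\nu)}^2\le \|f\|_{\mathcal B}^2/h. \tag{1}$$
This is the usual sampling argument [7]. If $f$ is invariant, (1) also holds with $\mathcal R\cos(\langle w,\cdot\rangle+b)$ in place of each cosine.

The next two statements restate, in the form we need, the description of universality classes by ridge functions in [1]. Proofs are given in the Appendix, except for that of Proposition 13.

**Proposition 4.** *Let $\mathcal U=\mathcal U_\sigma(V,\mathbb R^Y,\mathbb R)$.*

1. *Every network with hidden representation $\mathbb R^Y$ is a constant plus a finite sum of functions $\varphi(\langle w,\cdot\rangle)$ with $w\in\Omega_Y$.*
2. *If $w\in\Omega_Y$, then one channel computes $\mathcal R\sigma(\langle w,\cdot\rangle+b)$, and $\mathcal R\varphi(\langle w,\cdot\rangle)\in\mathcal U$ for every continuous $\varphi$.*
3. *Every real invariant function with finite spectral norm and spectrum in $\Omega_Y$ belongs to $\mathcal U$.*

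**Proposition 5.** *The class $\mathcal U_k$ separates all orbits for every $k\ge1$. It contains all continuous invariant functions if and only if $k\ge n-1$.*

**Measuring the Failure of Universality.** We use one quantity for networks of unlimited width and one for networks of finite size.

**Definition 6 (Universality Gap and Neuron Cost).** Let $\mathcal F(V)$ be the set of real invariant functions with $\|f\|_{\mathcal B}\le1$. The *universality gap* of $Y$ is
$$\Gamma(V,Y)=\sup_{f\in\mathcal F(V)}\ \sup_{\mathcal K\text{ compact}}\ \inf_{u\in\mathcal U_\sigma(V,\mathbb R^Y,\mathbb R)}\ \max_{x\in\mathcal K}|f(x)-u(x)|.$$
The *neuron cost* $W_\varepsilon(V)$ is the least $W$ with the following property. For every $f\in\mathcal F(V)$ and every probability measure $\nu$, some shallow invariant cosine network with at most $W$ neurons, and any hidden representation, is within $\varepsilon$ of $f$ in $L^2(\nu)$.

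The gap lies in $[0,1]$ and vanishes exactly when the class is universal. We write $\Gamma_k=\Gamma(V_{\rm set},Y_k)$, so that $\Gamma_k>0$ for all $k\le n-2$. By (1) and the regular representation,
$$W_\varepsilon(V)\le |G|\,\lceil\varepsilon^{-2}\rceil. \tag{2}$$

**Question 7.** *At which order does $\Gamma_k$ become small? How much of the factor $|G|$ in (2) is necessary?*

## 5 Main Results

We first construct a substitute for the Reynolds operator (Section 5.1) and then answer Question 7 (Section 5.2).

### 5.1 Approximate Group Averaging

Let $\mathcal M_k$ be the set of integer $n\times n$ matrices with at least $n-k$ equal rows. Since $\langle w,M^\top x\rangle=\langle Mw,x\rangle$, the substitution $x\mapsto M^\top x$ with $M\in\mathcal M_k$ turns every neuron into a neuron of order $k$.

**Theorem 8.** *There is an absolute constant $C_0$ with the following property. Let $n,\ell\ge2$ be integers and*
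$$k=\min\big\{n,\ \lceil C_0\sqrt{n\ell\log\ell}\,\rceil\big\}.$$
*There are real numbers $(c_M)_{M\in\mathcal M_k}$ with $\sum_M|c_M|\le(500n)^k$ such that, for every $d$ and every $f$ of finite spectral norm on $V_{\rm set}$,*
$$\sup_{x\in V_{\rm set}}\Big|\mathcal Rf(x)-\sum_{M\in\mathcal M_k}c_M\,f(M^\top x)\Big|\le4e^{-\ell}\,\|f\|_{\mathcal B}.$$

The coefficients depend only on $n$ and $\ell$. The estimate holds on the whole space, for any feature dimension and for weights of any size.

The proof starts from the observation that $\mathcal Re^{\mathrm i\langle w,\cdot\rangle}$ is the normalized permanent of the matrix $(e^{\mathrm i\langle x_i,w_j\rangle})$. This permanent is exponentially small unless the matrix is close to rank one. In that case, we fix a typical row and column, which we call an *anchor*. Each term of the permanent then factors into a character of order one and a product of $n$ numbers whose total squared distance from $1$ is usually small. After a mild damping, this product can be approximated by functions of about $\sqrt n$ factors at a time. Which anchors are typical depends on $x$, so we choose among them with a polynomial partition of unity.

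### 5.2 The Square-Root Threshold

**Theorem 9.** *Let $d\ge1$, $1\le k\le n$ and $\lambda=k^2/n$. Then*
$$\Gamma_k\le C\exp\Big(-\frac{c\,\lambda}{\log(2+\lambda)}\Big).$$
*If $k<\lfloor n/2\rfloor$, then also*
$$\Gamma_k\ge\min\{1/3,\ e^{-C\lambda}\}.$$
*In particular, as $n\to\infty$, we have $\Gamma_k\to0$ if and only if $k/\sqrt n\to\infty$.*

The decay is fast enough to absorb large norms, so the upper bound is not tied to the cosine.

**Corollary 10.** *Let $\eta(x)=a_0+\sum_ja_j\tau(\langle w_j,x\rangle+b_j)$ be any shallow network on $V_{\rm set}$ with a $1$-Lipschitz activation $\tau$. Put $B=\sum_j|a_j|\,\|w_j\|_1$, where $\|\cdot\|_1$ is the entrywise norm. On $[-1,1]^{n\times d}$, the uniform distance from $\mathcal R\eta$ to $\mathcal U_k$ is at most $2B\,\Gamma_k$.*

This covers networks on the regular representation, for which $\mathcal R\eta=\eta$. If $B$ and $1/\varepsilon$ are polynomial in $n$, then order $O(\sqrt{n\log n\log\log n})$ gives error $\varepsilon$. Conversely, such a network can be at distance $1$ from $\mathcal U_{\lfloor n/100\rfloor}$ only if $B\ge e^{\Omega(n/\log n)}$.

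**Theorem 11.** *Fix $\varepsilon\in(0,1/3)$. As $n\to\infty$, uniformly in $d$,*
$$W_\varepsilon(V_{\rm set})=n^{\Theta(\sqrt n)}.$$
*For directed graphs and every $n\ge2$,*
$$\frac{n!}{3^{(n-1)/2}}\le W_\varepsilon(V_{\rm dir})\le n!\,\lceil\varepsilon^{-2}\rceil.$$
*Both lower bounds hold for every activation.*

**Remark 12.** Equivariant outputs cost one additional order. Let $n\ge3$, and let $F:V_{\rm set}\to\mathbb R^n$ be equivariant with coordinates of spectral norm at most $1$. Take $k$ from Theorem 8 for $n-1$ points. Then $F$ is within $4e^{-\ell}$, in every coordinate, of the equivariant class $\mathcal U_\sigma(V_{\rm set},\mathbb R^{Y_{k+1}},\mathbb R^n)$.

## 6 The Landscape of Universality Gaps

### 6.1 Examples of Failure

The lower bounds above come from explicit targets, each a product of cosines.

**Proposition 13.**

1. *Let $1\le k<\lfloor n/2\rfloor$. There are $f\in\mathcal F(V_{\rm set})$ and a finitely supported probability measure $\nu$ such that*
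$$\|f-u\|_{L^2(\nu)}\ge\min\{1/3,\ e^{-Ck^2/n}\}\quad\text{for all }u\in\mathcal U_k.$$
*Moreover, $\mathcal U_k$ contains every shallow invariant network whose hidden $S_n$-set has only orbits of size less than $\binom n{k+1}$.*
2. *There are $f\in\mathcal F(V_{\rm dir})$ and a finitely supported probability measure $\nu$ such that $\|f-u\|_{L^2(\nu)}\ge1$ for all $u\in\mathcal U_\sigma(V_{\rm dir},\mathbb R^Y,\mathbb R)$, whenever every stabilizer in $Y$ has even order. Hence $\Gamma(V_{\rm dir},Y_k)$ equals $1$ for $k\le n-2$ and $0$ for $k\ge n-1$.*
3. *For $1\le k\le cn^{2/3}$, we have $\Gamma(V_{\rm und},Y_k)\ge1/3$.*

We prove the three statements in turn.

**Failure for point clouds.** Let
$$f(x)=\prod_{i=1}^n\cos^2(x_{i1}/2),$$
which lies in $\mathcal F(V_{\rm set})$, and let $m=\lfloor n/2\rfloor$. For $v\in\{0,1\}^m$, define $x(v)$ by $x_{2j-1,1}=\pi v_j$ and $x_{2j,1}=-\pi v_j$, with all other entries zero. Then $f(x(v))=1-\mathrm{OR}(v)$, and
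$$\langle w,x(v)\rangle=\pi\sum_{j=1}^m(w_{2j-1,1}-w_{2j,1})\,v_j.$$
For $w\in\Omega_{Y_k}$, at most $k$ of these coefficients are nonzero. By Proposition 4, $u(x(v))$ is therefore a polynomial of degree at most $k$ in $v$ for every $u\in\mathcal U_k$.

Let $\varepsilon_k$ be the least uniform error of such a polynomial for $1-\mathrm{OR}$. Since $k<m$, pairing with $(-1)^{|v|}$ gives $\varepsilon_k\ge2^{-m}$. By [17], approximating OR with error $\varepsilon\in[2^{-m},1/3]$ requires degree at least $c\sqrt{m\log(1/\varepsilon)}$. Hence $\varepsilon_k\ge\min\{1/3,e^{-Ck^2/n}\}$.

By linear programming duality, some $\psi:\{0,1\}^m\to\mathbb R$ with $\sum|\psi|=1$ is orthogonal to all polynomials of degree at most $k$ and has inner product $\varepsilon_k$ with $1-\mathrm{OR}$. Let $\nu$ give mass $|\psi(v)|$ to $x(v)$. Then $\|f-u\|_{L^2(\nu)}\ge\|f-u\|_{L^1(\nu)}\ge\varepsilon_k$.

For the last claim, let $w\notin\Omega_{Y_k}$ have row multiplicities $n_1\ge n_2\ge\cdots$. Then $n_1\le n-k-1$, so this sequence is majorized by $(n-k-1,k+1)$. By log-convexity of the factorial, the orbit of $w$ has size $n!/\prod_i n_i!\ge\binom n{k+1}$. A vector fixed by $G_y$ has an orbit no larger than that of $y$. So the hypothesis gives $\Omega_Y\subseteq\Omega_{Y_k}$, and Proposition 4 applies.

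**Failure for directed graphs.** Let
$$f(x)=\prod_{i<j}\cos\frac{x_{ij}-x_{ji}}2,$$
which is invariant because the cosine is even. For $v\in\{0,1\}^{\binom{[n]}2}$, let $x(v)$ be the antisymmetric matrix with $x_{ij}=\pi v_{ij}$ for $i<j$. Let $\nu$ be uniform on these matrices. Then $f(x(v))=(-1)^{|v|}$.

Every $w\in\Omega_Y$ is fixed by a permutation of order two. This permutation exchanges some pair $i<j$, so $w_{ij}=w_{ji}$, and $\langle w,x(v)\rangle$ does not depend on $v_{ij}$. Every function of $\langle w,x\rangle$ is therefore orthogonal to $f$ in $L^2(\nu)$. The same holds for every $u$ in the class, so $\|f-u\|_{L^2(\nu)}\ge1$.

The stabilizers in $Y_k$ are copies of $S_{n-k}$, which has even order for $k\le n-2$. For $k\ge n-1$ we have $\Omega_{Y_k}=V_{\rm dir}$, and the gap vanishes by Proposition 4.

**Failure for undirected graphs.** Let $f(x)=\prod_e\cos^2(x_e/2)$ and $m=\lfloor n/2\rfloor$. Label $2m$ of the vertices by $[m]\times\{\pm1\}$. For $v\in[m]^m$, give the edge between $(a,s)$ and $(b,t)$ the weight $\pi st$ if $a\ne b$ and $v_a=v_b$. Give all other edges weight zero. Every weighted degree then vanishes, and $f(x(v))$ is the indicator that $v_1,\dots,v_m$ are distinct.

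Suppose $w$ is fixed by the pointwise stabilizer of a set $I$ of $k$ vertices. There are numbers $\alpha_i$ such that $w_{ij}=\alpha_i+\alpha_j$ for all pairs not contained in $I$. Thus $\langle w,x\rangle$ is a combination of weighted degrees and of edge weights inside $I$. On $x(v)$, it depends on at most $k$ of the $v_a$. A sum of functions of $k$ labels each can approximate element distinctness within $1/3$ only if $k=\Omega(m^{2/3})$ [27, 28]. This proves the claim. ∎

### 6.2 Comparison with Other Architectures

**Remark 14 (Unconstrained ReLU Networks).** The separation also holds for ReLU networks in the uniform norm. For $d=1$, the point cloud target above is the mean of $\cos\langle w,x\rangle$ over a random $w\in\{-1,0,1\}^n$. By Hoeffding's inequality and a union bound over a grid of mesh $c/n$, some average of $O(n\log n)$ such cosines has error at most $1/20$ on $[-\pi,\pi]^n$. Interpolating each cosine with $O(n)$ linear pieces gives a ReLU network with $O(n^2\log n)$ neurons and error $1/10$. A shallow invariant network needs $n^{\Omega(\sqrt n)}$ neurons for the same error.

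**Remark 15 (The Role of the Sum).** In [1], access to $x_1+\dots+x_n$ is what distinguishes PointNets from convolutions of width one. Theorem 9 depends on this same term. If each neuron reads only $k<n$ of the points, the network is orthogonal to $\cos(x_1+\dots+x_n)$ on $\{0,\pi\}^n$. The gap is then $1$ for every $k<n$.

## 7 Limitations

The two bounds in Theorem 9 differ by a factor $\log(2+k^2/n)$ in the exponent. This does not affect the threshold, but it leaves a factor $\sqrt{\log\log(1/\varepsilon)}$ in the order needed for error $\varepsilon$. For undirected graphs we prove only a lower bound. Theorem 11 counts neurons rather than free parameters, and all lower bounds concern one hidden layer with an affine readout. The constants in the construction are large, and we do not propose it as a practical architecture.

## 8 Conclusions

The chain of universality classes between PointNet and the regular representation has three distinct scales. Orbits are separated at order $1$, targets of bounded spectral norm become approximable at order $\sqrt n$, and universality is reached at order $n-1$. The middle scale determines the cost of weight sharing. It is not a property of the group alone, since for the same group acting on directed graphs it coincides with the last. It remains to determine whether $n^{2/3}$ is the correct scale for undirected graphs.

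## Appendix A. On Polynomial Approximation

For a polynomial or power series $Q$, let $\|Q\|_1$ be the sum of the absolute values of its coefficients. Define the disc
$$D=\{z\in\mathbb C:\ |z-\tfrac14|\le\tfrac34\}.$$

**Lemma 16 (Products).** *For integers $1\le K\le n$, there is a real power series $Q(z_1,\dots,z_n)$ with $\|Q\|_1\le(10n)^K$, each of whose monomials involves fewer than $K$ variables, such that*
$$|z_1\cdots z_n-Q(z)|\le e^{-K^2/(8n)}\qquad\text{for all }z\in D^n.$$

*Proof.* Put $\delta=K/(8n)\le1/8$ and
$$r=\frac{1-\delta}{1+\delta},\qquad a=\frac{1-3\delta}{1+3\delta},\qquad R=\frac{1+3\delta^2}{1-3\delta^2},\qquad\varphi(\xi)=R\,\frac{a+\xi}{1+a\xi}.$$
Then $r\le e^{-2\delta}$ and $1\le R\le e^{8\delta^2}$. The map $\varphi$ is holomorphic near the closed unit disc and bounded by $R$ on it. Its Taylor coefficients therefore satisfy $|\varphi_j|\le R$.

Direct computation gives $\varphi(r)=1$ and $\varphi(-r)=-R/2$. Since $\varphi$ is a real Möbius map, it sends $\{|\xi|\le r\}$ onto the disc with diameter $[-R/2,1]$, which contains $D$. Its inverse
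$$\psi(z)=-a+(1-a^2)\sum_{j\ge1}a^{j-1}(z/R)^j$$
thus satisfies $|\psi|\le r$ on $D$. Also $\|\psi\|_1\le1+2a\le3$.

Fix $z\in D^n$ and let
$$F(\zeta)=\prod_{i=1}^n\varphi\big(\zeta\,\psi(z_i)/r\big)=\sum_{j\ge0}F_j\zeta^j.$$
Then $F$ is holomorphic near the closed unit disc, $|F|\le R^n$ on it, and $F(r)=z_1\cdots z_n$. The Poisson kernel $P_r(\theta)=\sum_{j\in\mathbb Z}r^{|j|}e^{\mathrm ij\theta}$ is positive with mean one, and
$$\frac{r^K}{2\pi}\int_0^{2\pi}F(e^{\mathrm i\theta})e^{-\mathrm iK\theta}P_r(\theta)\,d\theta=\sum_{j\ge0}F_jr^{K+|j-K|}=F(r)-\sum_{j<K}(r^j-r^{2K-j})F_j.$$
Define $Q(z)$ to be the last sum. Then
$$|z_1\cdots z_n-Q(z)|\le r^KR^n\le e^{-2K\delta+8n\delta^2}=e^{-K^2/(8n)}.$$
Expanding the product that defines $F$ gives
$$Q(z)=\sum_{\alpha\in\mathbb Z_{\ge0}^n,\ |\alpha|<K}\big(1-r^{2(K-|\alpha|)}\big)\prod_{i=1}^n\varphi_{\alpha_i}\,\psi(z_i)^{\alpha_i}.$$
Each term involves fewer than $K$ variables. There are at most $(n+1)^K$ terms, each of norm at most $R^n3^K\le e^{K/8}3^K$. Hence $\|Q\|_1\le(10n)^K$. ∎

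The next lemma is standard.

**Lemma 17 (Steps).** *Let $0\le\alpha<\beta\le1$ and let $\ell\ge1$ be an integer. There is a polynomial $S:[0,1]\to[0,1]$ of degree at most $C\ell/(\sqrt\beta-\sqrt\alpha)$ with $S\ge1-e^{-\ell}$ on $[0,\alpha]$ and $S\le e^{-\ell}$ on $[\beta,1]$. Moreover, every polynomial $S$ bounded by $1$ on $[0,1]$ satisfies $\|S\|_1\le3\cdot6^{\deg S}$.*

*Proof.* Consider the even function on $[-1,1]$ that equals $7/8$ for $|v|\le\sqrt\alpha$, equals $1/8$ for $|v|\ge\sqrt\beta$, and is linear in between. By Jackson's theorem, it is within $1/8$ of an even polynomial $s(v^2)$ of degree at most $C/(\sqrt\beta-\sqrt\alpha)$. Then $s$ maps $[0,1]$ into itself, with $s\ge3/4$ on $[0,\alpha]$ and $s\le1/4$ on $[\beta,1]$. Set $S(t)=\Pr[\mathrm{Bin}(8\ell,s(t))\ge4\ell]$ and apply Hoeffding's inequality.

For the last claim, expand $S$ in the Chebyshev polynomials of $[0,1]$. The coefficients are at most $2$ in absolute value, and the $j$th Chebyshev polynomial has $\|\cdot\|_1\le6^j$. ∎

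**Lemma 18 (Selection).** *For every integer $N\ge2$, there is a real polynomial $\Phi(p_1,\dots,p_N)$ such that:*

- *(a) $0\le\Phi\le1$ on $[0,1]^N$;*
- *(b) every monomial of $\Phi$ has degree at least $N$ in some variable;*
- *(c) $\|\Phi\|_1\le e^{CN\log N}$;*
- *(d) if $p_1,\dots,p_N$ are i.i.d. in $[0,1]$ and $\mathbb E(1-p_1)\le1/50$, then $\mathbb E\Phi\ge1-e^{-N}$.*

*Proof.* Let $J=\lceil\log_2N\rceil$. For $0\le j\le J$, put $q_j=\frac14+\frac j{4J}$ and $\ell_j=2^{j+2}$. For $j<J$, let $T_j(p)=S(1-p)$, where $S$ comes from Lemma 17 with parameters $(q_j,q_{j+1},\ell_j)$. Let
$$T_J(p)=\Pr[\mathrm{Bin}(8\ell_J,p)\ge2\ell_J].$$
This polynomial is divisible by $p^N$. By Hoeffding's inequality, it is at least $1-e^{-\ell_J}$ when $1-p\le q_J=1/2$. For every $j$ we have $\deg T_j\le C2^jJ$.

Set
$$A=T_0\cdots T_J,\qquad B_j=T_0\cdots T_{j-1}(1-T_j)\quad(0\le j\le J).$$
These polynomials are nonnegative on $[0,1]$ and sum to $1$.

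Now examine $p_1,p_2,\dots$ in order. Accept $p_l$ with probability $A(p_l)$, or reject it at penalty $2^j$ with probability $B_j(p_l)$. Stop at the first acceptance, or as soon as the total penalty is at least $N$. At most $N$ variables are examined. Let $\Phi$ be the probability of stopping with an acceptance:
$$\Phi=\sum_{m\ge0}\ \sum_{2^{j_1}+\dots+2^{j_m}<N}B_{j_1}(p_1)\cdots B_{j_m}(p_m)\,A(p_{m+1}).$$
Properties (a) and (b) follow at once.

By Lemma 17, $\|B_j\|_1\le e^{C2^jJ}$ and $\|A\|_1\le e^{CNJ}$. Each term of $\Phi$ thus has norm at most $e^{CNJ}$. The terms correspond to distinct compositions of integers less than $N$, so there are at most $2^N$ of them. This proves (c).

For (d), let $j\ge1$. If $1-p\ge q_j$, then $T_{j-1}(p)\le e^{-\ell_{j-1}}$. Otherwise $1-T_j(p)\le e^{-\ell_j}$. In both cases $B_j(p)\le e^{-2^{j+1}}$. For $j=0$, Markov's inequality gives $\mathbb EB_0(p_1)\le\frac4{50}+e^{-4}$. Therefore
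$$\kappa:=\sum_{j=0}^Je^{2^j}\,\mathbb EB_j(p_1)\le e\Big(\frac4{50}+e^{-4}\Big)+\sum_{j\ge1}e^{-2^j}<\frac12.$$
Every run without an acceptance has total penalty at least $N$. By independence,
$$1-\mathbb E\Phi\le e^{-N}\sum_{m\ge1}\kappa^m\le e^{-N}.\qquad∎$$

## Appendix B. On Permanents of Unimodular Matrices

For $t\in\mathbb R^{n\times n}$ and $g\in S_n$, let
$$\chi_g(t)=\exp\Big(\mathrm i\sum_it_{i,g(i)}\Big),\qquad P(t)=\mathbb E_g\,\chi_g(t),$$
where $g$ is uniform. Thus $P(t)$ is the permanent of $(e^{\mathrm it_{ij}})$ divided by $n!$.

An *anchor* is a pair $(a,b)\in[n]^2$. Define
$$\theta^{ab}_{ij}=t_{ij}-t_{ib}-t_{aj}+t_{ab},\qquad s^{ab}_{ij}=\sin^2(\theta^{ab}_{ij}/2),$$
$$E^{ab}_g=\sum_is^{ab}_{i,g(i)},\qquad E_g=\frac1{n^2}\sum_{a,b}E^{ab}_g,\qquad E=\mathbb E_gE_g=\frac1{n^3}\sum_{i,j,a,b}s^{ab}_{ij}.$$
The quantity $E\in[0,n]$ vanishes exactly when $(e^{\mathrm it_{ij}})$ has rank one. For every anchor and every $g$,
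$$\chi_g=\chi^{ab}\prod_{i=1}^n\exp\big(\mathrm i\,\theta^{ab}_{i,g(i)}\big),\qquad\text{where }\chi^{ab}=\exp\Big(\mathrm i\sum_it_{ib}+\mathrm i\sum_jt_{aj}-\mathrm i\,n\,t_{ab}\Big). \tag{3}$$

**Theorem 19 (Roos [21], Theorem 1.1).** *For $n\ge2$,*
$$|P(t)|\le\Big(\frac1{n^2(n-1)^2}\sum_{i\ne a}\sum_{j\ne b}\cos^2(\theta^{ab}_{ij}/2)\Big)^{\lfloor n/2\rfloor/2},$$
*where the sums run over ordered pairs $(i,a)$ and $(j,b)$.*

**Lemma 20.** *For every $t$, we have $|P|\le e^{-E/6}$ and $\mathbb E_g\,e^{E_g}\le e^{6E}$.*

*Proof.* Since $s^{ab}_{ij}=0$ when $i=a$ or $j=b$, the average in Theorem 19 equals $1-nE/(n-1)^2\le e^{-E/n}$. The first bound follows from $\lfloor n/2\rfloor\ge n/3$.

For the second, put $\bar s_{ij}=n^{-2}\sum_{a,b}s^{ab}_{ij}\in[0,1]$, so that $\sum_{i,j}\bar s_{ij}=nE$. Then $e^{E_g}\le\prod_i(1+2\bar s_{i,g(i)})$. The probability that $g$ takes prescribed values at $m$ given points is at most $(n-m)!/n!\le(e/n)^m$. Expanding the product gives
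$$\mathbb E_g\,e^{E_g}\le\sum_{m\ge0}\Big(\frac en\Big)^m\frac{(2nE)^m}{m!}=e^{2eE}\le e^{6E}.\qquad∎$$

Let $\mathcal A$ be the Banach algebra of series $\sum_Mc_Me^{\mathrm i\langle M,t\rangle}$ over integer matrices $M$, with real coefficients and norm $\sum_M|c_M|$. The *frequencies* of a series are the matrices $M$ with $c_M\ne0$.

**Proposition 21.** *Let $n,\ell,k$ be as in Theorem 8, with $C_0$ sufficiently large. There is $\widetilde P\in\mathcal A$ with frequencies in $\mathcal M_k$ such that*
$$\|\widetilde P\|_{\mathcal A}\le(500n)^k,\qquad\sup_t|P(t)-\widetilde P(t)|\le4e^{-\ell}.$$

*Proof.* If $k=n$, take $\widetilde P=P$. Otherwise $C_0^2\,\ell\log\ell<n$, so $24\ell\le n$ when $C_0$ is large.

*Step 1: selecting an anchor.* Let $N=7250\,\ell$ and take $\Phi$ from Lemma 18. For independent uniform anchors $(a_1,b_1),\dots,(a_N,b_N)$, put
$$\omega_g=\mathbb E\,\Phi\big(e^{-E_g^{a_1b_1}/N},\dots,e^{-E_g^{a_Nb_N}/N}\big)\in[0,1],\qquad H=\mathbb E_g\,\chi_g\,\omega_g.$$
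If $E_g\le145\ell$, then $\mathbb E_{a,b}(1-e^{-E_g^{ab}/N})\le E_g/N\le1/50$, and hence $\omega_g\ge1-e^{-\ell}$. If $E\le24\ell$, Lemma 20 gives $\Pr_g[E_g>145\ell]\le e^{144\ell-145\ell}=e^{-\ell}$. Since $|P-H|\le\mathbb E_g(1-\omega_g)$, we obtain
$$|P-H|\le1\ \text{ for all }t,\qquad|P-H|\le2e^{-\ell}\ \text{ if }E\le24\ell. \tag{4}$$

*Step 2: cutting off.* Take $S$ from Lemma 17 with parameters $(6\ell/n,\,24\ell/n,\,\ell)$. Its degree is at most $C\sqrt{n\ell}$. Write $\Sigma=S(E/n)\in[0,1]$. Then
$$|P-\Sigma H|\le(1-\Sigma)\,|P|+\Sigma\,|P-H|\le3e^{-\ell}. \tag{5}$$
Indeed, $1-\Sigma\le e^{-\ell}$ if $E\le6\ell$, and $|P|\le e^{-\ell}$ otherwise by Lemma 20. For the second term, use (4) if $E\le24\ell$, and $\Sigma\le e^{-\ell}$ otherwise.

*Step 3: replacing the products.* Expand $\Phi=\sum_\beta\Phi_\beta p^\beta$. Fix $g$, the anchors, and a monomial $\beta$ of $\Phi$. By Lemma 18(b), there is an index $l_0$ with $\beta_{l_0}\ge N$. Put $(a,b)=(a_{l_0},b_{l_0})$. By (3),
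$$\chi_g\prod_{l=1}^Ne^{-\beta_lE_g^{a_lb_l}/N}=\chi^{ab}\,z_1\cdots z_n,\qquad z_i=\exp\Big(\mathrm i\,\theta^{ab}_{i,g(i)}-\sum_{l=1}^N\frac{\beta_l}N\,s^{a_lb_l}_{i,g(i)}\Big). \tag{6}$$

We claim that $z_i\in D$ for every $t$. Write $\rho=|z_i|$ and $s=s^{ab}_{i,g(i)}$. Since $\beta_{l_0}\ge N$, we have $s\le\log(1/\rho)\le\frac12(\rho^{-1}-\rho)$. Hence, using $0<\rho\le1$,
$$\big|z_i-\tfrac14\big|^2=\rho^2-\frac\rho2+\rho s+\frac1{16}\le\frac{\rho^2-\rho}2+\frac9{16}\le\frac9{16}.$$

Let $\Lambda=CN\log N$ be the exponent in Lemma 18(c), and put
$$K=\big\lceil\sqrt{8n(\ell+\Lambda)}\,\big\rceil=O\big(\sqrt{n\ell\log\ell}\big).$$
Since $\ell\le n$, both $N$ and $\deg S$ are $O(\sqrt{n\ell})$. We may therefore fix $C_0$ so that
$$K+N+2\deg S\le k<n. \tag{7}$$
Define $\widetilde H$ by replacing each product $z_1\cdots z_n$ in (6) with $Q(z_1,\dots,z_n)$ from Lemma 16. Then
$$|H-\widetilde H|\le\|\Phi\|_1\,e^{-K^2/(8n)}\le e^{-\ell}.$$
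Set $\widetilde P=\Sigma\widetilde H$. By (5), $|P-\widetilde P|\le4e^{-\ell}$.

*Step 4: norm and frequencies.* For $\gamma\ge0$, the function
$$e^{-\gamma s^{ab}_{ij}}=e^{-\gamma/2}\exp\big(\tfrac\gamma2\cos\theta^{ab}_{ij}\big)$$
has norm at most $1$ in $\mathcal A$. Hence $\|z_i\|_{\mathcal A}\le1$. Also $\|E/n\|_{\mathcal A}\le1$, since $E/n$ is an average of the $s^{ab}_{ij}$. As $\Lambda\le K^2/(8n)\le K$,
$$\|\widetilde P\|_{\mathcal A}\le\|S\|_1\,\|\Phi\|_1\,\|Q\|_1\le3\cdot6^k\,e^k\,(10n)^k\le(500n)^k.$$

The frequencies of $z_i$ vanish outside the rows $i,a_1,\dots,a_N$. Each monomial of $Q$ involves fewer than $K$ indices $i$. The frequency of $\chi^{ab}$ has all rows equal except possibly row $a$, which is one of $a_1,\dots,a_N$. Finally, each frequency of $E$ has at most two nonzero rows, so each frequency of $\Sigma$ has at most $2\deg S$. Frequencies add under multiplication. By (7), every frequency of $\widetilde P$ has at least $n-k$ equal rows. ∎

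## Appendix C. Proofs and Auxiliary Results

**Proof of Proposition 4.** Within a channel, equivariance means that the weights satisfy $w_{gy}=gw_y$. In particular $w_y\in V^{G_y}$, which proves the first statement.

If $w\in V^{G_y}$, give the neuron $gy$ the weight $gw$ and the bias $b$. Give the other orbits zero weights, and read out the average over the orbit of $y$. This computes $\mathcal R\sigma(\langle w,\cdot\rangle+b)$. Since $\Omega_Y$ is closed under scaling, the second statement follows from the univariate universal approximation theorem [25].

For the third, truncate and discretize the spectral measure. On any ball, $f$ is then a uniform limit of linear combinations of functions $\cos(\langle w,\cdot\rangle+b)$ with $w\in\Omega_Y$. Apply $\mathcal R$ and the second statement. ∎

**Proof of Proposition 5.** For $k\ge1$, the class contains $\sum_ie^{\langle v,x_i\rangle}$ for every $v\in\mathbb R^d$, and these functions separate multisets. For $k\ge n-1$ the hidden representation is regular, and universality is shown in [3].

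For $k\le n-2$, every admissible weight has two equal rows. As in [1], the operator $\prod_{i<j}(\partial_{i1}-\partial_{j1})$ then annihilates $\mathcal U_k$ in the sense of distributions. It sends $\mathcal R\exp(\sum_jj\,x_{j1})$ to a nontrivial combination of distinct exponentials, so this invariant function is not in $\mathcal U_k$. ∎

**Proof of Theorem 8.** Let $c_M$ be the coefficients of $\widetilde P$ in Proposition 21, and let $\mu$ be the spectral measure of $f$. Since $\langle w,M^\top x\rangle=\langle M,xw^\top\rangle$,
$$\mathcal Rf(x)=\int P(xw^\top)\,d\mu(w),\qquad\sum_Mc_Mf(M^\top x)=\int\widetilde P(xw^\top)\,d\mu(w).$$
The two integrals differ by at most $4e^{-\ell}\|f\|_{\mathcal B}$. ∎

**Proof of Theorem 9.** Let $f\in\mathcal F(V_{\rm set})$ and $\ell\ge2$. Write $k_\ell$ for the order in Theorem 8, and put $\tilde f=\mathcal R\sum_Mc_Mf(M^\top\cdot)$. This function is real and invariant, its spectrum lies in $\Omega_{Y_{k_\ell}}$, and
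$$\sup_x|f-\tilde f|\le4e^{-\ell},\qquad\|\tilde f\|_{\mathcal B}\le(500n)^{k_\ell}. \tag{8}$$
By Proposition 4, $\Gamma_k\le4e^{-\ell}$ whenever $k\ge k_\ell$.

Given $k$, choose $\ell=\lfloor c\lambda/\log(2+\lambda)\rfloor$ with $c=\min\{1/2,C_0^{-2}\}$. If $\ell\ge2$, then $\ell\le\lambda$ and $\ell\log\ell\le c\lambda$, so $k\ge k_\ell$ and the upper bound follows. If $\ell<2$, it follows from $\Gamma_k\le1$. The lower bound is Proposition 13(1). ∎

**Proof of Corollary 10.** Consider one neuron with $r=\|w\|_1>0$. Extend $v\mapsto\tau(v+b)$ from $[-r,r]$ by reflection to a $1$-Lipschitz function of period $4r$, with Fourier coefficients $\hat\tau_m$. Parseval's identity for the derivative gives $\sum_m|m\hat\tau_m|^2\le(2r/\pi)^2$. By Cauchy–Schwarz,
$$\sum_{m\ne0}|\hat\tau_m|\le\frac{2r}\pi\cdot\frac\pi{\sqrt3}\le2r.$$
On the cube, $\eta$ therefore equals a constant plus a real function of spectral norm at most $2B$. The cube is invariant, so $\mathcal R\eta$ equals there a constant plus an element of $2B\,\mathcal F(V_{\rm set})$. Constants belong to $\mathcal U_k$, and the claim follows. ∎

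**Proof of Theorem 11.** For the upper bound on point clouds, take $\ell=\lceil\log(8/\varepsilon)\rceil$ in (8), so that $k=k_\ell=O_\varepsilon(\sqrt n)$. Apply the invariant form of (1) to $\tilde f$ with
$$h=\big\lceil4\varepsilon^{-2}(500n)^{2k}\big\rceil.$$
By Proposition 4, each sample is computed by one channel of order $k$. This gives a network with at most $hn^k=n^{O_\varepsilon(\sqrt n)}$ neurons and error at most $\varepsilon$.

For the lower bound, take $k=\lfloor c\sqrt n\rfloor$ with $c$ so small that the error bound in Proposition 13(1) equals $1/3$. A network with smaller error has at least $\binom n{k+1}=n^{\Omega(\sqrt n)}$ neurons.

For directed graphs, the upper bound is (2). By Proposition 13(2), a network with error less than $1$ has a neuron whose stabilizer has odd order. By Dixon's theorem [26], a subgroup of $S_n$ of odd order has at most $3^{(n-1)/2}$ elements. The orbit of that neuron therefore has at least $n!/3^{(n-1)/2}$ elements. ∎
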